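# The Worst-Case Efficiency of Per-Cell Hybrid Scheduling in M Interfering Cells Is 1/M for Regular Weight Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid Greedy Maximal Scheduling (H-GMS), due to Chen, Diakonikolas, Ghaderi, and Zussman, lets an access point enter only its longest downlink queue into queue-based random access. It is throughput-optimal in one cell of half- and full-duplex users, and general topologies were left open. We determine how much of this guarantee survives when each of $M$ cells runs H-GMS, the cells interfere according to an arbitrary conflict graph, and carrier sensing prevents collisions. We assume independent Bernoulli arrivals and a *regular* weight function: $f$ is nonnegative, nondecreasing, and unbounded, and $f(x)-\log x$ is eventually monotone. *We prove that the fraction of the capacity region guaranteed by H-GMS is exactly $1/M$*, which the cells could obtain by taking turns. The bound is approached as the number of users per cell grows, on networks where both Greedy Maximal Scheduling and H-GMS with a randomly chosen downlink are throughput-optimal. If $f(x)-\log x\to-\infty$ and the access probabilities are uniform, two users per cell already reduce the fraction to $O(1/\log M)$.

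## I. Introduction

An access point (AP) knows all of its downlink (DL) queues, so it seems wasteful for those queues to compete with each other through random access. Chen et al. [1] used this observation to schedule a cell of half-duplex (HD) and full-duplex (FD) users. Their algorithm, H-GMS, draws on two approaches.

**Greedy Maximal Scheduling (GMS)** repeatedly selects the longest queue compatible with those already selected. It is throughput-optimal under Local Pooling [3], [4].

**Queue-based random access (Q-CSMA)** lets each link seize and keep the channel with a probability that increases with its queue length [6]–[8].

Under H-GMS, the AP selects its longest DL, and only that DL contends with the uplinks (ULs). In a single cell this is throughput-optimal for a wide range of weight functions, and the simulations in [1] show much shorter queues than under Q-CSMA. General topologies are listed there as future work.

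In this paper, we find the limit of that extension when H-GMS is run in each of $M$ interfering cells. For every regular weight function, the algorithm supports any fraction of the capacity region below $1/M$, and no larger fraction can be guaranteed. The regular functions include the four simulated in [1], namely $\frac12\log(1+x)$, $\log(1+x)$, $\sqrt x$, and $x$. They also include slowly growing ones such as $\log\log(e+x)$.

The loss comes from the longest-DL rule. In our examples GMS is throughput-optimal, and so is H-GMS-R, the variant in [1] that selects a DL at random. H-GMS-R had the worst delay of the variants tested in a single cell. With $M$ cells, it can support almost $M$ times the load of H-GMS.

The mechanism is head-of-line blocking: an AP whose longest DL is blocked stays silent, even if another of its DLs could be served. The difficulty is to show that the APs do not fall into step. Each AP's choices are strongly correlated in time, and the APs influence each other through the channel. We rule out synchronization by a counting argument that holds for every interleaving of their transmissions.

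Section II reviews related work. Sections III and IV give the model and the results, Sections V and VI prove them, and Section VII concludes.

## II. Related Work

The capacity region of a constrained queueing network was characterized in [2]. The throughput of GMS is governed by Local Pooling [3]–[5]. Q-CSMA is throughput-optimal on every conflict graph under time-scale separation [6], or with slowly growing weights that use some knowledge of the largest queue [7], [8]. Two other modifications preserve throughput optimality: the hybrid of [6] applies a greedy rule only to short queues, and node-based CSMA [9] chooses among a node's links by a randomized update.

The closest negative result that we know is that of Ghaderi, Borst, and Whiting [10], who show that aggressive weights can destabilize link-based random access at high load. Our instability also occurs for arbitrarily slow regular weights, and we determine the exact worst-case loss. The lingering effect of [11], in which a few links keep the channel while compatible ones idle, increases delay. A similar effect costs throughput in Section VI. Head-of-line blocking is classical in FIFO switches [12], where successive destinations are independent.

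Three proof ideas are borrowed. The stability half extends the total-backlog argument for complete conflict graphs (see [1], [13]). Proving instability through geometrically growing stages is standard (e.g., [10], [14]). Our counting arguments adapt elementary bounds on increasing subsequences of random points [15].

## III. Model and Preliminaries

### A. Network Model

There are $M\ge2$ cells. As in [1], each has an FD AP and finitely many HD and FD users, and each user has a UL and a DL. A *unit* is either one link of an HD user or the two links of an FD user. Distinct units in a cell conflict. Conflicts between units in different cells form an arbitrary symmetric relation. A set of links is *feasible* if no two of them belong to conflicting units.

### B. Traffic Model and Queues

Time is slotted. Link $l$ receives $A_l(t)\sim\mathrm{Bernoulli}(\lambda_l)$ packets in slot $t$, independently over links and slots. Rates may be zero. We write $A_l(s,t]$ for the arrivals in slots $s+1,\dots,t$. If $X_l(t)$ indicates that $l$ is active, then
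$$Q_l(t)=[Q_l(t-1)+A_l(t)-X_l(t)]^+ .$$

### C. Capacity Region and Efficiency

The capacity region $\Lambda$ is the convex hull of the indicator vectors of the feasible sets [2]. An algorithm is *stable* if its Markov chain, started from the empty and silent network, is positive recurrent, and *unstable* otherwise. Its *efficiency* on a network is the supremum of those $\eta$ for which it is stable throughout $\eta\Lambda$. It is *throughput-optimal* if its efficiency is $1$.

## IV. Scheduling Algorithms and Main Results

### A. H-GMS in Several Cells

Given a weight function $f$, let
$$h(q)=1+e^{f(q)},\qquad p(q)=1-1/h(q).$$

**Algorithm 1 (H-GMS in slot $t$, using the queue lengths $Q(t-1)$).**

1. A cell that was active in slot $t-1$ keeps its initiator link $l$ with probability $p(Q_l)$. Otherwise it *releases* the channel and is silent in slot $t$.
2. A cell that was silent in slot $t-1$ draws a link $l$ from among its ULs and its longest DL, using a fixed access distribution with positive entries. Ties between DLs are broken by a fixed rule. The link *attempts* with probability $p(Q_l)$.
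3. Attempts that conflict with a link active in slot $t-1$ are dropped. The others are examined in a uniformly random order of the cells. Each is accepted unless it conflicts with one already accepted. An accepted link becomes the initiator of its cell.
4. The unit of every initiator is active.

Steps 1, 2, and 4 are the algorithm of [1]. Step 3, which has no effect in a single cell, is our addition and models collision-free carrier sensing. In H-GMS-R, a uniformly random DL replaces the longest one in Step 2.

### B. The Networks $\mathcal K(M,N)$

Each cell of $\mathcal K(M,N)$ has $N$ HD users. The DL from AP $g$ to its $j$th user is denoted by $(g,j)$ and has *color* $j$. DLs of the same color are compatible, and all other pairs of links conflict. The conflict graph is thus complete multipartite, with one part for each color and one for each UL.

At *load* $\rho$, every DL has rate $\rho/N$ and the ULs have no traffic. Serving the colors in turn shows that this rate vector lies in $\rho\Lambda$.

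### C. Main Results

**Definition 1.** A function $f:[0,\infty)\to[0,\infty)$ is *regular* if it is nondecreasing and unbounded, and $f(x)-\log x$ is monotone for large $x$.

**Theorem 1.** *Let $M\ge2$ and let $f$ be regular.*

*(a) H-GMS has efficiency at least $1/M$ on every network with $M$ cells.*

*(b) For every $\rho\in(1/M,1)$ and all sufficiently large $N$, H-GMS is unstable on $\mathcal K(M,N)$ at load $\rho$, for any access distribution common to the cells.*

**Proposition 1.** *GMS is throughput-optimal on $\mathcal K(M,N)$. So is H-GMS-R, for every regular $f$.*

**Theorem 2.** *There is an absolute constant $C$ with the following property. If $f$ is regular and $f(x)-\log x\to-\infty$, then H-GMS with uniform access probabilities is unstable on $\mathcal K(M,2)$ at every load $\rho$ with $C/\log M\le\rho<1$.*

## V. Proof of Theorem 1

The proof has four parts: (i) stability, (ii) a criterion for instability, (iii) bounds on simultaneous transmissions, and (iv) growth of the queues.

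### Part (i): Stability

**Lemma 1.** *Let $f$ be regular, and partition the links into groups in one of two ways:*

*(A) the algorithm is H-GMS, the network is arbitrary, and the groups are the units;*

*(B) the algorithm is H-GMS-R, the network is $\mathcal K(M,N)$, and the groups are the parts.*

*If $\sum_G\max_{l\in G}\lambda_l<1$, where the sum is over the groups, then the algorithm is stable.*

The proof is in Appendix A. If the rate vector lies in $\eta\Lambda$, the units of each cell contribute at most $\eta$ to the sum in case (A). This gives Theorem 1(a).

In case (B) the whole sum is at most $\eta$, which proves Proposition 1 for H-GMS-R. GMS is throughput-optimal whenever every induced subgraph of the conflict graph has a clique that meets all of its maximal independent sets [3], [4]. An induced subgraph of a complete multipartite graph is complete multipartite, and one vertex from each part forms such a clique. This completes the proof of Proposition 1.

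### Part (ii): A Criterion for Instability

Consider $\mathcal K(M,N)$ at load $\rho$. Put $\lambda=\rho/N$ and $\delta=\rho-1/M>0$. Let
$$m_g=\max_jQ_{gj},\qquad Q_{\max}=\max_gm_g,\qquad W=\sum_{g,j}Q_{gj}.$$

A *hold* is a maximal run of slots in which a given DL is active. A *phase* is a maximal run of slots in which some DL is active. By Step 3, all holds in a phase have the same color.

A phase can start only after a slot in which every cell is silent. Its *leader* is the first AP accepted. By symmetry and the monotonicity of $p$, given that a phase starts, an AP with the largest $m_g$ leads it with probability at least $1/M$. As $\min_gm_g\to\infty$, each AP leads it with probability tending to $1/M$.

**Lemma 2.** *Fix $N$, $r>1$, and $c_*>0$. Suppose that for each large $x$ there is a set of states $\mathcal G_x$, containing a silent state, with the following property. From every state in $\mathcal G_x$, with probability at least $1/r$, the chain is in $\mathcal G_{rx}$ at a stopping time $T'\ge c_*x$ and has not emptied before. Then H-GMS is unstable.*

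*Proof.* Starting from $\mathcal G_x$, the expected time to empty is at least $\sum_{n\ge0}r^{-(n+1)}c_*r^nx=\infty$. Since $p<1$, every vector of DL queues with all cells silent can be reached from the empty state. Hence that state is not positive recurrent. ∎

We call one such step a *stage*. Its parameters $\theta$, $B$, and $r$ will not depend on $N$ or $x$. A stage starts at time $0$ with $Q_{\max}\le Bx$ and has a horizon $T\le Bx/\lambda\le BMNx$. Define
$$\sigma=\min\{t:\ t=T,\ \text{or }\min_gm_g(t)<\theta x,\ \text{or }Q_{\max}(t)>Bx\}.$$

We use three conventions, each uniform over the initial states under consideration.

- An event holds *with high probability* (w.h.p.) if its probability tends to $1$ when first $x\to\infty$ and then $N\to\infty$.
- The symbol $\xi$ denotes a random quantity, possibly different at each occurrence, that is w.h.p. below any fixed positive number.
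- A quantity is $o(x)$ if its ratio to $x$ tends to $0$ in probability as $x\to\infty$ with $N$ fixed.

By Kolmogorov's inequality, simultaneously for all DLs and all $s\le t\le T$,
$$A_l(s,t]=\lambda(t-s)+o(x).\tag{1}$$

A regular $f$ falls into one of three regimes:

- *sublinear*: $h(q)/q$ eventually decreases to $0$;
- *linear*: $h(q)/q$ has a finite positive limit;
- *superlinear*: $h(q)/q\to\infty$.

We abbreviate $h(x)$ to $h_x$.

### Part (iii): Simultaneous Transmissions Are Rare

A hold is *initial* if its link has not released the channel since time $0$. Each link has at most one such hold. Let $\Omega$ count the slots in $[1,\sigma]$ with at least two holds in progress. Let $\Omega^*$ count those with at least two non-initial holds in progress.

**Lemma 3.** *In the sublinear and linear regimes, $\Omega^*\le\xi Nx$ from any initial state with $Q_{\max}\le Bx$.*

This is the main estimate, and it is proved in Appendix B. It uses the randomness of the holding times, which reshuffles the order of each AP's queues.

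In the superlinear regime there is essentially no reshuffling, so we start from orders that are far apart. Two independent random orders of $N$ colors have a common subsequence of length $s$ with probability at most $\binom Ns/s!\le(e^2N/s^2)^s$. For large $N$, we can therefore fix orders $\pi_1,\dots,\pi_M$, no two of which have a common subsequence longer than $3\sqrt N$.

A state is *$d$-sorted* if no DL is active and, for every $g$, the queues of AP $g$ decrease by at least $d$ at each step along some cyclic shift of $\pi_g$.

**Lemma 4.** *In the superlinear regime, start from a $\kappa x$-sorted state, where $\kappa>0$ may depend on $N$. Then, w.h.p.:*

*(a) every hold that starts by time $\sigma$ with $q$ packets lasts $q/(1-\lambda)+o(x)$ slots and leaves $o(x)$ packets;*

*(b) up to time $\sigma$, AP $g$ serves the colors cyclically in the order $\pi_g$;*

*(c) $\Omega=O(\sqrt N\,x)$.*

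*Proof.* Here $q\in[\theta x,Bx]$. Unless it releases, the link empties after $q/(1-\lambda)+o(x)$ slots. For fixed $\zeta>0$, the probability that it releases before then with at least $\zeta x$ packets is at most $2Bx/h(\zeta x)+o(1)\to0$. Each visit to zero is followed by a release with probability $1/h(0)$, so the remaining time is $o(x)$. Apply this to the first $\lceil 2T/(\theta x)\rceil+1=O(N)$ holds of each AP. Their lengths show that no further hold starts by $\sigma$, which gives (a).

By (1), differences between inactive queues change by $o(x)$. During a hold, every other queue of the same AP gains at least $\lambda\theta x-o(x)$ packets. The served queue therefore moves to the end of the order, with a gap of at least that size. This gives (b).

Overlapping holds have the same color, while consecutive holds of one AP have different colors. Hence the overlapping holds of two APs form a common subsequence of their color sequences. Each sequence spans $O(1)$ repetitions of its order. The common subsequence passes through $O(1)$ pairs of repetitions, and each pair contributes at most $3\sqrt N$ terms. Every hold lasts at most $2Bx$ slots, which gives (c). ∎

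### Part (iv): Growth of the Queues

Packets arrive at total rate $M\rho>1$. Lemmas 3 and 4 limit their departure rate to about $1$, but only until $\sigma$. It remains to show that every AP keeps a long queue.

**Lemma 5.** *In the linear and superlinear regimes, there is $c\in(0,1/2)$, depending only on $M$ and $f$, such that for every fixed $\upsilon>0$ the following holds w.h.p. for all $y\in[\upsilon x,Bx]$.*

*(a) An interval in $[0,T]$ of length at most $cy/\lambda$, throughout which $Q_{\max}\ge y$, meets at most $N/4$ phases.*

*(b) If $Q_{\max}\ge y$ throughout $[t-cy/\lambda,t]\subseteq[0,T]$, then at time $t$ every AP has at least $3N/4$ queues of length at least $cy/2$.*

The proof is in Appendix C.

**Proposition 2.** *In the linear and superlinear regimes, the hypothesis of Lemma 2 holds for all large $N$.*

*Proof.* Set
$$a=\tfrac12\min\{c/16,\delta\},\qquad b=ca/16,\qquad \theta=c^2ab/5,$$
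$$R=2e^{9M^2},\qquad r=B=R+2,\qquad T=\lceil Rx/\lambda\rceil .$$
Let $\mathcal G_x$ consist of the states in which $Q_{\max}\le x$ and every AP has at least $N/2$ queues of length at least $bx$. In the superlinear regime, also require the state to be $\lambda\theta x/(2r)$-sorted. Silent states of this kind exist for large $x$, with all queues in $[x/2,x]$.

We work on the events of (1), Lemma 3 or 4, and Lemma 5 with $\upsilon=acb/2$. By (1), $Q_{\max}\le rx$ throughout the stage.

*Step 1: The beginning.* Let $t_1=cbx/\lambda$. By Lemma 5(a) and induction on $t\le t_1$, at most $N/4+1$ colors have been served by time $t$, and $m_g(t)\ge bx$ for every $g$.

*Step 2: The largest queue.* We claim that
$$Q_{\max}(t)\ge a\lambda t\qquad(t\le\sigma).\tag{2}$$
Let $t^*>t_1$ be the first time by which every DL has been active. Before $t^*$, some queue has received no service. Step 1 and (1) therefore give $Q_{\max}(t)\ge\lambda t/2$ for $t\le\min\{t^*,T\}$.

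Suppose that $t^*\le\sigma$. Lemma 5(b) with $y=\lambda t^*/4$ gives $W(t^*)\ge MNc\lambda t^*/16$. At most $M$ initial holds continue after $t^*$, and each sends at most $Bx$ packets during the stage. Thus, for $t^*\le t\le\sigma$,
$$W(t)\ge W(t^*)+M\delta(t-t^*)-M\Omega^*-MBx-o(x).$$
Dividing by $MN$ gives $Q_{\max}(t)\ge2a\lambda t-\xi x$. Since $\lambda t\ge cbx$, this proves (2).

*Step 3: Every AP.* For $t_1\le t\le\sigma$, apply Lemma 5(b) with $y=a\lambda t/2$. Every AP has at least $3N/4$ queues of length at least $ca\lambda t/4>\theta x$. Together with Step 1, this shows that $\sigma=T$. For $t\in[T/2,T]$, these lengths are at least $caRx/8\ge brx$. In the linear regime, the state at $T'=T$ is therefore in $\mathcal G_{rx}$.

*Step 4: Restoring the gaps in the superlinear regime.* By Lemma 4(b), each AP has at most one hold per phase. By Lemma 4(a) and (1), a phase starting at time $t$ then occupies at most $3M(x+\lambda t)$ slots of $[0,T]$, for large $N$. The pauses between phases are $o(x)$, since from any state with no active DL a phase starts within two slots with probability bounded below independently of $x$.

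Hence $x+\lambda t$ grows by a factor of at most $1+4M\lambda$ from one phase to the next. As $(1+4M\lambda)^{2MN}\le e^{8M^2}$, the first $2MN$ phases end before $T/2$. W.h.p., every AP leads at least $N$ of them and so serves all of its queues.

Let $T'$ be the first time after $T/2$ at which no DL is active. Then $T'\le T$. The last $N$ holds of an AP each left $o(x)$ packets, and they ended at least $\theta x-o(x)$ slots apart. By (1), the state at $T'$ is $\lambda\theta x/2$-sorted, so it lies in $\mathcal G_{rx}$.

In both regimes the stage succeeds w.h.p., and hence with probability at least $1/r$ for large $N$ and $x$. ∎

**Proposition 3.** *In the sublinear regime, the hypothesis of Lemma 2 holds for all large $N$.*

*Proof.* Let $\mathcal G_x$ consist of the states with all DL queues in $[x,8x/\delta]$. Set
$$\gamma=\delta/20,\quad \theta=1-\gamma/2,\quad B=8/\delta+1,\quad r=1+\delta\gamma/4,\quad T=\lceil\gamma x/\lambda\rceil .$$
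By (1), $Q_{\max}\le8x/\delta+2\gamma x=8rx/\delta<Bx$ throughout the stage.

*Step 1: Holds are short.* Fix $\zeta>0$ and cut $[0,T]$ into blocks of $\lceil\zeta x\rceil$ slots. Before $\sigma$, a given AP transmits throughout a given block with probability at most $(1-1/h(Bx))^{\zeta x-1}\to0$. So every hold occupies $o(x)$ slots of $[0,\sigma]$. Consequently, active queues stay above $(1-\gamma)x$ until $\sigma$, and Lemma 3 gives $\Omega\le\xi Nx$.

*Step 2: The APs release equally often.* Let $D_g(u,t]$ be the sum, over the slots in $(u,t]$, of the conditional probability that AP $g$ ends a hold. Up to $\sigma$, each term is at most $2/h_x$, so the sum is $O(Nx/h_x)$. Since $x/h_x\to\infty$, Doob's inequality shows that the actual number of releases differs from $D_g$ by at most $\xi Nx/h_x$, uniformly in $u\le t\le\sigma$. The same approximation applies to the counts below.

Every release is of one of three kinds:

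- It follows a slot counted by $\Omega$. There are at most $2M\Omega/h_x+\xi Nx/h_x$ of these.
- The link was the only active one, and another AP starts in the slot of the release. Given that start, the release has probability at most $2/h_x\to0$. There are at most $\xi Nx/h_x$ of these.
- The link was the only active one, and the phase ends.

Thus all but $\xi Nx/h_x$ holds are the first hold of a leader. Each phase is led by each AP with conditional probability $1/M+o(1)$. It follows that, for all $g,g'$ and $u\le t\le\sigma$,
$$|D_g(u,t]-D_{g'}(u,t]|\le\xi Nx/h_x .\tag{3}$$

*Step 3: An AP with short queues is overloaded.* Fix $g$. Let $u$ be the first time at which $m_g\le(1+2\gamma)x$, or $\sigma$ if that is earlier. Until $u$, holds of $g$ start only from queues above $(1+2\gamma)x$. By Step 1 and (1), every queue of $g$ is therefore at least $x+\lambda t-o(x)$ for $t\le u$.

For $u<t\le\sigma$ we have $m_g(t)\le(1+4\gamma)x$. Let $S_g$ count the slots in which AP $g$ transmits. Since $h(q)/q$ is eventually nonincreasing,
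$$\frac{h((1+4\gamma)x)}{h((1-\gamma)x)}\le\frac{1+4\gamma}{1-\gamma}\le1+6\gamma .$$
Hence (3) gives $S_g(u,t]\le(1+6\gamma)S_{g'}(u,t]+\xi Nx$ for every $g'$. Averaging over $g'$, and using $\sum_{g'}S_{g'}(u,t]\le t-u+M\Omega$, yields
$$S_g(u,t]\le(\rho-\delta/2)(t-u)+\xi Nx .$$
The longest queue is at least the average one, so
$$m_g(t)\ge x+\delta\lambda t/2-\xi x\qquad(t\le\sigma).\tag{4}$$

Therefore $\sigma=T$. Each queue either started no hold, or satisfied the bound (4) when its last hold started. In both cases it has since lost only $o(x)$ packets. By (1), its length at $T$ is at least $x+\delta\gamma x/2-\xi x\ge rx$. So the state at $T$ is in $\mathcal G_{rx}$ w.h.p. ∎

Lemma 2 and Propositions 2 and 3 complete the proof of Theorem 1.

## VI. Proof of Theorem 2

Here $N=2$ and $\lambda=\rho/2$, and w.h.p. refers to $x\to\infty$ with $M$ fixed. By increasing $C$, we may assume that $M$ is large. Let $\mathcal G_x$ consist of the states with all DL queues in $[x,4x]$. Set $\theta=1/2$, $B=8$, $r=2$, and $T=\lceil2x/\lambda\rceil$.

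By (1), $Q_{\max}\le8x$ throughout. As in Step 1 of Proposition 3, holds last $o(x)$ slots. Hence all release probabilities of DLs up to $\sigma$ lie in $[1/(8h_x),\,4/h_x]$.

*Phases are long.* When all cells are silent, at least $M/2$ APs have their longest DL in the same color. Each attempts on it with probability $1/3-o(1)$. With probability at least $1/16$, at least $M/8$ of them attempt and one of these is examined first, so that they all start.

Each of these holds, independently of the others, lasts $(h_x/10)\log M$ slots with probability at least $M^{-1/2}$. So every phase starting by $\sigma$ is that long with conditional probability at least $1/32$. By the law of large numbers, the number $n$ of phases meeting $[0,\sigma]$ satisfies, w.h.p.,
$$n\le400\,T/(h_x\log M).\tag{5}$$

*Long holds contribute little.* An AP sends at most $16x$ packets in the stage, so w.h.p. it has at most $65x/h_x$ holds by $\sigma$. Their lengths $\tau$, truncated at $\sigma$, are conditionally dominated by geometric variables of mean $8h_x$. For a large absolute constant $\ell$, the sum of $(\tau-\ell h_x)^+$ over these holds is therefore at most $x/8$ w.h.p.

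*The shorter queue loses one hold per phase.* Fix an AP. Let $z(t)$ be the smaller of its two DL queue lengths, and let $\underline A(I)$ be the smaller of its two arrival counts in an interval $I$.

During a phase $(u,v]$, one of the two queues is not served. If the AP's last hold in the phase starts in slot $s+1$, the served queue is at least as long as the other at time $s$. Writing $\tau$ for the length of that hold, we get
$$z(v)\ge z(u)+\underline A(u,s]+\underline A(s,v]-\tau .$$
If the AP starts no hold in $(u,v]$, the same is true with $s=u$ and with $\tau$ the remaining length of any hold in progress.

For $t\le\sigma$, this cuts $[0,t]$ into $O(n)=o(x)$ intervals. The sum of $\underline A$ over any such partition is at least $\lambda t-o(x)$. Indeed, divide time into blocks of a fixed length $k$. The total shortfall of $\underline A$ below $\lambda k$ over all blocks is at most $3T/\sqrt k$ w.h.p., each cut spoils at most one block, and $k$ is arbitrary. Thus
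$$z(t)\ge x+\lambda t-n\ell h_x-x/8-o(x).$$

By (5), $n\ell h_x\le x/8$ when $\rho\log M\ge C$ for a large absolute $C$. Then $\sigma=T$ and $z(T)\ge2x$ at every AP. The state at $T$ is in $\mathcal G_{2x}$ w.h.p., and Lemma 2 applies. ∎

## VII. Conclusion

For every regular weight function, running H-GMS in each of $M$ interfering cells guarantees exactly $1/M$ of the capacity region. Neither Local Pooling nor a slowly growing weight improves this guarantee, while choosing the DL at random removes the loss on our examples. These are worst-case results over conflict graphs, and we have not optimized the required $N$ or the constant $C$. Geometric interference models remain open, as does the efficiency of an AP that can probe all of its users and select its longest unblocked DL.

## Appendix A: Proof of Lemma 1

Let $\bar\lambda=\sum_G\max_{l\in G}\lambda_l<1$, let $n_0$ be the number of links, and define
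$$V(Q)=\sum_GK\log\sum_{l\in G}e^{Q_l/K}.$$
By Jensen's inequality, the arrivals of a slot increase $V$ by at most $K(e^{1/K}-1)\bar\lambda$ in expectation. Fix $K$ so that this is less than $1$. Service never increases $V$.

A link is *eligible* if Step 2 can draw it at the current queue lengths. Its probability of being drawn is then at least some constant $\alpha_0>0$. Put $q_0=\alpha_0/(4M)$. We choose $L$, $K'$, and $T$ large, in this order, and classify the slots $t\le T$ using $Q(t)$.

*Type 1:* some silent cell has an eligible link whose queue exceeds $K'$ and which conflicts with no active link. That link starts in slot $t+1$ with probability at least $\alpha_0/(2M)$. For large $K'$, it then stays active for $L$ slots with probability at least $1/2$. There are at most $M(T/L+1)$ such starts, so the expected number of type 1 slots is at most $M(T/L+1)/q_0$.

*Type 2:* the slot is not of type 1, and no active initiator has a queue above $2K'$. All cells are then silent in slot $t+1$ with probability at least $h(2K')^{-M}$. Some longest queue of the network is always eligible. If the initial backlog is large enough, then with further probability at least $q_0$ this queue starts in slot $t+2$ and remains active and above $2K'$ until $T$. This can follow at most two type 2 slots. So their expected number is at most $2h(2K')^M/q_0$.

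In every other slot, some active initiator has a queue above $2K'$, and every link of its group with a queue above $K'$ is active. In case (A), this holds because the whole unit is active. In case (B), an inactive link of the group would make the slot of type 1. By convexity of $V$, the service in such a slot decreases $V$ by at least $1-n_0e^{-K'/K}$.

Thus, outside a finite set of states,
$$\frac{\mathbb E[V(Q(T))-V(Q(0))]}{T}\le K(e^{1/K}-1)\bar\lambda-1+n_0e^{-K'/K}+\frac{M}{q_0L}+\frac{M+2h(2K')^M}{q_0T}<0 .$$
The empty silent state is reachable from every state, so Foster's criterion gives positive recurrence. ∎

## Appendix B: Proof of Lemma 3

In both regimes, $h(q)\le C_0q$ and $h(2q)\le C_0h(q)$ for large $q$. Below, $C$ denotes constants that depend only on $M,f,\theta,B$. Given $\varepsilon>0$, we choose $\ell$, then $D$ and $\zeta$, and then $\eta$, all independently of $N$ and $x$. We show that $\mathbb E\,\Omega^*\le5\varepsilon Nx$ for large $N$ and then large $x$. Markov's inequality then proves the lemma.

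**Old slots.** A slot $t\le\sigma$ is *old* if some hold in progress has by then occupied more than $\ell h_x$ slots since time $0$. Before $\sigma$, every release probability is at least $1/h(Bx)\ge1/(Ch_x)$. The expected number of old slots is therefore at most $CNx\,e^{-\ell/C}$. Choose $\ell$ to make this at most $\varepsilon Nx$. Each hold contains at most $\ell h_x$ slots of $[1,\sigma]$ that are not old.

**Windows.** Put $w=\eta h_x$ and cut $(0,\sigma]$ into consecutive windows. A window that begins at $t_0$ ends at the first $t$ for which one of the following holds:

- $t-t_0=\lceil DNh_x\rceil$;
- $|A_l(t_0,t]-\lambda(t-t_0)|>w$ for some DL $l$;
- $t=\sigma$.

By Kolmogorov's inequality, the second event has conditional probability at most $MN\lambda\lceil DNh_x\rceil/w^2$, which tends to $0$ as $x\to\infty$. The number $n$ of windows thus satisfies $\mathbb En\le(1+o(1))(1+T/(DNh_x))$. Since $h_x\le C_0x$, for $D\ge1$ we get
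$$h_x\,\mathbb E[n-1]\le Cx/D+o(x),\qquad h_x\,\mathbb En\le Cx.\tag{6}$$

A release is *deep* if the queue has fewer than $\zeta x$ packets. A hold that meets a window is *fresh* in that window if the preceding release of its link occurred in the window and was not deep.

**Holds that are not fresh.** In each window, each link has at most one hold with no preceding release in the window. In the first window, these are the initial holds. By (6), those in later windows contain an expected total of at most $\ell MN(Cx/D+o(x))$ slots that are not old. Choose $D$ to make this at most $\varepsilon Nx$.

Every other hold that is not fresh follows a deep release. Apart from at most $M$ holds in progress at time $0$, all holds start with at least $\theta x$ packets. Descending to $\lfloor\theta x/2\rfloor$ takes at least $\theta x/2$ slots, so at most $CN$ holds do so by $\sigma$. To end in a deep release, such a hold must then decline to release at every integer level in $[\zeta x,\theta x/2]$. This has conditional probability at most
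$$\exp\Big(-\sum_{\zeta x\le q\le\theta x/2}\frac1{C_0q}\Big)\le(3\zeta/\theta)^{1/C_0}.$$
The holds that follow deep releases therefore contain an expected total of at most $\ell C_0x\,(M+CN(3\zeta/\theta)^{1/C_0})$ slots that are not old. Choose $\zeta$ to make this at most $\varepsilon Nx$ for large $N$.

It remains to count the overlapping pairs of fresh holds. Each pair accounts for at most $\ell h_x$ further slots.

**Marks.** Fix a window and condition on the past at its beginning $t_0$. Let $Y_l(t)$ be $Q_l(t_0)$ minus the number of packets that $l$ sends in $(t_0,t]$. At all times before the end of the window,
$$|Q_l(t)-Y_l(t)-\lambda(t-t_0)|\le w.\tag{7}$$

Attach an independent uniform variable $U_{l,y}\in[0,1]$ to each DL $l$ and integer $y$. Realize the first release decision that $l$ takes in the window with $Y_l=y$ by releasing if and only if $U_{l,y}\le1/h(Q_l)$. Use separate randomness for all other decisions. This does not change the law of the process.

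A decision taken with a nonempty queue is always the first at its value of $Y_l$, because either the window has just begun or the link has just sent a packet.

Call $(l,y)$ *marked* if $U_{l,y}\le1/h(\zeta x)$. The marks are independent. Since $Y_l$ is constant while $l$ is inactive, every fresh hold starts from a marked value of $Y_l$. Distinct holds of $l$ start from distinct values.

**The staircase.** The function $Z_g(t)=\max_jY_{gj}(t)$ is nonincreasing. Give a hold of AP $g$ that starts in slot $t$ the *index* $i=\lfloor Z_g(t-1)/w\rfloor$. The hold starts from a longest queue, so by (7) its starting value of $Y$ lies in
$$I_i=[(i-2)w,\,(i+1)w).$$
Let $\nu_{gj}(i)$ be the number of marks of link $(g,j)$ in $I_i$.

Fix $g\ne g'$. Overlapping holds have the same color. So the number of overlapping pairs of fresh holds of $g$ and $g'$ with indices $(i,i')$ is at most
$$P_{ii'}=\sum_{j=1}^N\nu_{gj}(i)\,\nu_{g'j}(i').$$
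When the overlapping pairs are listed in time order, both indices are nonincreasing. Let $d_g$ be the decrease of $Z_g$ over the window. However the two APs interleave, at most $3+(d_g+d_{g'})/w$ different index pairs occur.

For fixed $(i,i')$, the $2N$ variables in $P_{ii'}$ are independent binomials. Their means are at most $(3w+1)/h(\zeta x)\le\mu:=C_\zeta\eta$, where $C_\zeta$ depends only on $f$ and $\zeta$. Take $\eta\le1$ small enough that $\mu\le1$. Then $\mathbb EP_{ii'}\le\mu^2N$, and the sixth central moment of $P_{ii'}$ is $O(N^3)$. Consequently,
$$\mathbb E(P_{ii'}-2\mu^2N)^+\le\frac{\mathbb E|P_{ii'}-\mathbb EP_{ii'}|^6}{(\mu^2N)^5}=O(N^{-2}).$$
Here and below, the implied constants may depend on $\ell,D,\zeta,\eta$, but not on $N$ or $x$.

Since $Z_g$ falls by at most one per slot, each index lies in a range of $O(N)$ values determined at $t_0$. Summing the last bound over all $O(N^2)$ index pairs, the number of overlapping fresh pairs of $g$ and $g'$ in the window is at most
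$$2\mu^2N\big(3+(d_g+d_{g'})/w\big)+E,\tag{8}$$
where $E$ has conditional mean $O(1)$.

**Summing over windows.** For a window $(t_0,t_0']$, its definition gives
$$d_g\le m_g(t_0)-m_g(t_0')+\lambda(t_0'-t_0)+w+1 .$$
These bounds telescope, so the sum of $d_g$ over all windows is at most $2Bx+2nw$. Sum (8) over the windows and the pairs of APs, multiply by $\ell h_x$, and use (6). The expected contribution of the fresh pairs to $\Omega^*$ is at most
$$C\ell\mu^2N\big(h_x\mathbb En+x/\eta\big)+O(h_x\mathbb En)\le C\ell C_\zeta^2\,\eta\,Nx+O(x).$$
Choose $\eta$ to make the first term at most $\varepsilon Nx$. The second is at most $\varepsilon Nx$ for large $N$. Adding the five contributions completes the proof. ∎

## Appendix C: Proof of Lemma 5

In both regimes, $h(q)\ge c_0q$ for some $c_0>0$ and all large $q$. Put $\beta=e^{-2/c_0}/M$ and $c=\beta/(100M)$.

First let $y$ be one of the boundedly many values $2^i\upsilon x\le Bx$, $i\ge0$. Say that a phase *qualifies* if $Q_{\max}\ge y$ just before it starts. With conditional probability at least $1/M$, a qualifying phase is led by a queue of length at least $y$. That hold lasts at least $y/2$ slots with probability at least $(1-2/(c_0y))^{y/2}\ge e^{-2/c_0}$. So each qualifying phase lasts at least $y/2$ slots with conditional probability at least $\beta$.

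Cut $[0,T]$ into blocks of $\lceil2cy/\lambda\rceil\le\beta Ny/50+1$ slots. The number of blocks is bounded independently of $N$ and $x$. Suppose that $\lfloor N/10\rfloor$ qualifying phases start in one block. Except with probability exponentially small in $N$, at least $\beta N/20$ of them last at least $y/2$ slots. All but the last of these lie inside the block, which is impossible for large $N$. Hence, w.h.p., fewer than $N/10$ qualifying phases start in each block.

For general $y$, round down to the nearest of these values, which is at least $y/2$. The interval in (a) meets at most two of the corresponding blocks, and so at most $N/5+1\le N/4$ phases. This proves (a).

Each phase serves one color. In the setting of (b), at least $3N/4$ queues of each AP therefore receive no service during the interval. By (1), each of them gains $cy-o(x)\ge cy/2$ packets. ∎
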